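# The Price of Differential Privacy in Shared Schedulers: Collusion Matters, the Number of Users Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of a shared scheduler can learn about the traffic of others from the delays of his own jobs. We ask how much queueing is needed to suppress this timing side channel when the traffic is arbitrary. In our model, $M$ users send unit jobs to a slotted server, and any $k<M$ of them may collude and probe adaptively. The presence of each job of the remaining users, whose arrivals do not react to service, must be $(\varepsilon,\delta)$-differentially private. We compare the backlog with that of first-come-first-served (FCFS) service on a server that is slower by a fraction $0<\gamma\le 1/4$. For $0<\delta\le\varepsilon\le1$ and $\delta\le10^{-4}$, we prove that the smallest worst-case excess backlog is

$$\frac{\kappa}{\varepsilon}\log^{3/2}\frac{2}{\kappa\gamma},\qquad \kappa=\min\{k,1/\gamma\},$$

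up to a factor $O(\log(2\varepsilon/\delta))$. The number of users does not appear. The lower bound holds for every policy. A new policy, *mix and serve*, meets the upper bound on every sample path. For Poisson traffic of total load $\lambda$, it keeps the attackers' estimation error above any fixed fraction of its maximum, with a mean delay that exceeds that of FCFS by $O(k\log^{3/2}\frac1{1-\lambda})$ as $\lambda\to1$.

## I. Introduction

When processes share a resource, each can sense the others through the service it receives. A scheduler is a basic example. If Alice and Bob use the same link or processor, her jobs delay his, and by timing his own jobs Bob can reconstruct her traffic.

Kadloor, Kiyavash and Venkitasubramaniam [1] made privacy a design criterion for schedulers. They showed that FCFS reveals Alice's arrival pattern, whereas time-division multiple access (TDMA) reveals nothing but loses throughput. They also proposed two intermediate policies. *Accumulate and serve* delays every job until the end of a long collection period. *Proportional TDMA* has a delay that grows linearly in the number of users. The privacy guarantees assume Poisson traffic and one attacker, and [1] closes by asking about general arrivals.

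We consider the problem behind that question. If privacy must hold for every arrival pattern, against attackers who may know the rest of the traffic, how close to FCFS can any scheduler come?

The difficulty is that an extra job does not disappear from a busy server. It leaves the backlog larger by one until an idle slot absorbs it, and the attackers can keep measuring this surplus. One remedy is to insert random idle slots frequently, which consumes capacity. Another is to give each user a standing buffer of random size, at a cost proportional to the number of users. We show that both costs can be avoided. The scheduler can store the surplus among the jobs of users who are not attacking, although it does not know who they are.

Our contributions are as follows. Throughout, jobs have unit size, the coalition is fixed in advance, and the arrivals of the other users do not depend on their service.

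1. *A lower bound for all policies.* In the parameter range given in the abstract, every policy that is private against $k$ colluders has excess backlog $\Omega(\kappa\varepsilon^{-1}\log^{3/2}(2/\kappa\gamma))$ on some input.

2. *A policy that matches it.* Mix and serve attains this bound up to a factor $O(\log(2\varepsilon/\delta))$, for any number of users. The dependence on $k$, $M$ and $\gamma$ is therefore settled up to constants. When $\delta$ is a fixed multiple of $\varepsilon$, so is the dependence on $\varepsilon$.

3. *Consequences for delay.* For fixed $k$, the excess backlog is polylogarithmic in $1/\gamma$. In contrast, the worst-case delay of a single job must be $\Omega(1/\varepsilon\gamma)$, even for traffic with bursts of size $O(1/\varepsilon)$. Mix and serve matches this bound on such traffic up to the same factor. For Poisson traffic, we also obtain a guarantee in the estimation metric of [1].

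## II. Related Works

Following [1], Kadloor and Kiyavash [2] and Gong and Kiyavash [3] bounded the privacy of work-conserving policies. Gong, Kiyavash and Venkitasubramaniam [4] studied accumulate and serve under an equivocation metric. These works assume a stochastic model for the victim. Beams, Kannan and Angel [5] give a scheduler that strictly isolates the clients who request it.

Differential privacy [6] removes the need for a traffic model. Our definition interpolates between its marginal ($k=1$) and joint ($k=M-1$) forms [7], [8]. Angel, Kannan and Ratliff [9] make a single round of resource allocation private by adding a random number of dummy requests. We use that device once in each long period. NetShaper [10] adds noise to a queue length in each shaping interval to hide traffic from an outside observer, and it drops data that have waited too long. To our knowledge, the optimal backlog of a differentially private shared scheduler has not been determined before.

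Our policy uses the binary tree mechanism for private counting [11], [12], indexed as in a Fenwick tree [13]. Retaining a random part of a shuffled batch is the idea of pool mixes [14]. Smooth noise of bounded support was used for privacy by Dagan and Kur [15].

The exponent $3/2$ also arises in private counting, where Bairaktari, Dahl and Larsen [16] recently proved it optimal for the maximum error. Harrison and Leeman [17] extended that result. Our Lemma A.1 uses the idea, found in [16], of comparing extrema over subtrees that avoid the changed input. Those theorems do not apply directly here. A backlog guarantee controls a one-sided mean error, and a scheduler can also hide a job by idling or by using the FCFS backlog as a free buffer.

Section III gives the model and the main theorem. Section IV contains the lower bounds. Section V presents the policy, and Section VI analyzes its delay. The longer proofs are in the appendices.

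## III. System Model and Definitions

Time is divided into slots $t=1,2,\ldots$. At the start of a slot, each of $M$ users may issue any finite number of unit jobs. The scheduler then serves one waiting job or idles. It may use the whole past and private randomness, but it may not drop jobs. A job departs in the slot in which it is served, and each user observes the departures of his own jobs. Logarithms are to base 2 unless indicated.

### A. The privacy metric

A *coalition* is a fixed set of users who pool their observations and may choose their arrivals on the basis of what they have seen. Its *view* consists of its random choices, arrivals and departures up to an arbitrary finite time.

A policy is *$(k,\varepsilon,\delta)$-private* if the following holds for every coalition of at most $k$ users and every strategy of that coalition. Take any two fixed arrival patterns of the other users that differ by the addition or removal of one job. Then the resulting laws $P,P'$ of the view satisfy

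$$P(E)\le e^{\varepsilon}P'(E)+\delta\quad\text{for all events }E.$$

By iteration, patterns that differ in $a$ jobs satisfy

$$P(E)\le e^{a\varepsilon}\big(P'(E)+a\delta\big).\tag{1}$$

### B. The performance metric

Let $A(s,t]$ be the total number of jobs issued in slots $s+1,\ldots,t$, and let $Q(t)$ be the number waiting at the end of slot $t$. By Little's law, bounds on $Q$ give bounds on the mean delay. Define

$$W_\gamma(t)=\max_{0\le s\le t}\{A(s,t]-(1-\gamma)(t-s)\}.$$

This is the unfinished work under FCFS at speed $1-\gamma$. In particular, $W_0$ is the least backlog that any policy can have.

A policy has *overhead $B$ at slack $\gamma$* if $\mathbf E\,Q(t)\le W_\gamma(t)+B$ for every fixed arrival pattern and every $t$. Let $B^*$ be the infimum of the overheads of $(k,\varepsilon,\delta)$-private policies. Put

$$\kappa=\min\{k,1/\gamma\},\qquad \Phi=\frac{\kappa}{\varepsilon}\log^{3/2}\frac{2}{\kappa\gamma},\qquad \Lambda=\log\frac{2\varepsilon}{\delta}.$$

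**Theorem III.1.** *There are absolute constants $c_1,c_2>0$ such that, whenever $M>k\ge1$, $0<\gamma\le1/4$, $0<\delta\le\varepsilon\le1$ and $\delta\le10^{-4}$,*

$$c_1\Phi\le B^*\le c_2\Lambda\Phi .$$

This combines Theorems IV.1, V.2 and VI.1. From here on we assume $M>k\ge 1$, $0<\gamma\le1/4$ and $0<\delta\le\varepsilon\le1$. Only the lower bounds need $\delta\le10^{-4}$.

## IV. Limits on the Performance of Private Policies

In this section and in Appendix A, let $\eta=10^{-4}$, assume $\delta\le\eta$, and put $u=\lceil\eta/\varepsilon\rceil$. Then $u\varepsilon\le1+\eta$ and $u\delta\le2\eta$. For patterns that differ in $u$ jobs, (1) gives

$$P(E)\le3P'(E)+6\eta.\tag{2}$$

### A. A lower bound on the backlog

**Theorem IV.1.** *If $\delta\le10^{-4}$, every $(k,\varepsilon,\delta)$-private policy has overhead at least $c_1\Phi$ at slack $\gamma$.*

*Proof.* See Appendix A. ∎

The hard input arranges users in pairs. Each pair has a constant total rate, which it splits at random between its members. FCFS then has little backlog, so a policy with small overhead can seldom idle. A coalition that lacks only Alice can attribute almost every slot it does not receive to her. We give a test that then detects $u$ extra jobs of hers, unless her mean backlog is large.

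### B. A lower bound on the delay of a single job

The delay of a job counts the slots from its arrival to its departure, inclusive.

**Theorem IV.2.** *Let $\delta\le10^{-4}$. Suppose that a $(1,\varepsilon,\delta)$-private policy gives every job expected delay at most $D$ on every pattern with $\sup_tW_\gamma(t)\le3/\varepsilon$. Then $D\ge\eta/(68\,\varepsilon\gamma)$.*

*Proof.* Let Bob issue $\lfloor(1-\gamma)t\rfloor$ jobs by slot $t$. Fix any $w=\lceil16D\rceil$ consecutive slots, and let Alice issue $u$ jobs in the first of them. Then $W_\gamma\le u+1\le3/\varepsilon$.

Each of her jobs outlasts these slots with probability at most $1/16$. Hence the probability that Bob is denied fewer than $u/2$ of the slots is at most $1/8$. By (2), it is at most $1/2$ when Alice is silent.

So when Bob is alone, every $w$ consecutive slots contain at least $u/4$ idle slots in expectation. His expected delays are bounded, so his throughput is $1-\gamma$. Therefore $u/(4w)\le\gamma$. Since $w\le17D$, the claim follows. ∎

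## V. A Provably Private Scheduling Policy

Each user has a buffer of random capacity, called a tray. When the trays hold too much in total, they are emptied into one shuffled batch. Before this, $k+1$ disjoint groups of users each put a random number of jobs into a reserve. One of these groups contains no attacker, and its contribution hides the size of the batch. Reserves are returned on a dyadic timetable, so a surplus job passes through only logarithmically many of them before an idle slot absorbs it.

### A. Mix and Serve Policy

*Parameters.* Let $\varepsilon_0=\varepsilon/11$ and $\delta_0=\delta/11$, and let $p$ be the least even integer with $p\ge\Lambda$. Set

$$b_0=\lceil48p/\varepsilon_0\rceil,\qquad F=b_0\min\{k,\lceil1/\gamma\rceil\},\qquad n=\lceil1/(k\gamma)\rceil,$$

$$L=\lfloor\log n\rfloor+1,\qquad b=b_0\lceil\sqrt L\rceil,\qquad H=Lb.$$

Then $b_0=O(\Lambda/\varepsilon)$ and $b_0/\gamma\le nF\le2b_0/\gamma$. A *frame* has $F$ slots, and a *period* has $n$ frames. Let $f_a$ be the probability density on $(0,a)$ proportional to $(x(a-x))^{2p}$. All random draws below are independent.

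*Masks.* For an integer $j\ge1$, let $j^+$ be $j$ plus the largest power of two that divides $j$. Let $\mathrm{ch}(s)=\{s,s^+,s^{++},\ldots\}\cap[1,n]$. That power of two increases along the chain, so $|\mathrm{ch}(s)|\le L$. Also, each $r\le n$ lies in at most $L$ intervals $[j,j^+)$, at most one for each power of two.

A *mask* is a random sequence

$$U(r)=\sum_{j:\ j\le r<j^+}\lfloor z_j\rfloor,\qquad r=1,\ldots,n,$$

where $z_1,\ldots,z_n$ have density $f_b$. It has three properties:

- Its values lie in $[0,H]$.
- Its values before $s$ involve only the $z_j$ with $j<s$.
- Adding 1 to $z_j$ for every $j\in\mathrm{ch}(s)$ adds 1 to $U(r)$ exactly when $r\ge s$.

*Tokens.* Each arriving job puts a token bearing its owner's name into the owner's *tray*. Tokens eventually join a first-in-first-out *line*, which may also contain *blanks*. In each slot the head of the line, if any, is removed. If it is a token, the oldest job of the named user is served. Otherwise the server idles.

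*Operation.* A *round* begins at the start of each period and after each mix, with fresh masks $U_0,U_1,\ldots,U_M$. At the end of frame $r<n$ of a period, the scheduler does the following.

1. **Overflow.** For $i=1,\ldots,M$, move tokens from tray $i$ to the line until at most $U_i(r)$ remain.

2. **Mix.** If the trays now hold at least $20(k+1)H+U_0(r)$ tokens in total, perform a mix. Suppose that it is the $j$th mix of the period.

   (a) Assign each user uniformly at random to one of $2(k+1)$ groups. For each group $g$, let $N_g$ be the number of tokens in its trays, and draw $\chi_g\sim f_b$. Call $g$ *ripe* if $N_g\ge2b+\chi_g$. Repeat this whole trial until at least $k+1$ groups are ripe. The first $k+1$ ripe groups are the *donors*.

   (b) For each donor, draw $\xi\sim f_b$ and move a uniformly random set of $b+\lfloor\xi\rfloor$ of its tokens to *reserve $j$*.

   (c) Form *batch $j$* from all tokens left in the trays and all reserves $i$ with $i^+=j$. Append it to the line in uniformly random order.

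At the end of frame $n$, draw $\zeta\sim f_{b_0}$. The *closing batch* consists of all tokens in trays and reserves, together with $\lfloor\zeta\rfloor$ blanks. Append it to the line in uniformly random order.

### B. Analysis

**Lemma V.1.** *Each trial in step 2(a) succeeds with probability at least $1/2$.*

*Proof.* Each tray holds at most $H$ tokens. Thus $N_g$ has mean $\mu\ge10H$ and variance at most $H\mu$. An unripe group has $N_g<3b\le3H$. By Chebyshev's inequality, this has probability at most $H\mu/(\mu-3H)^2\le10/49<1/4$. Failure requires more than half of the groups to be unripe, and Markov's inequality gives the result. ∎

**Theorem V.2.** *Mix and serve is $(k,\varepsilon,\delta)$-private for every $M$.*

*Proof.* See Appendix B. ∎

We make two remarks on this theorem.

- The guarantee covers the coalition's entire view. It does not weaken with the length of the attack, and it places no limit on the attackers' rate.
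- By (1), running the policy with $(\varepsilon/a,\delta/3a)$ hides any change of $a$ jobs, such as a whole burst, at level $(\varepsilon,\delta)$. This multiplies the bound on the overhead by $O(a)$.

## VI. Delay Analysis

**Theorem VI.1.** *Under mix and serve, on every sample path and at every time,*

$$Q(t)\le W_\gamma(t)+c_2\Lambda\Phi.$$

*If $\sup_tW_\gamma(t)\le\sigma$, then every job has delay at most $\sigma+O(\Lambda/\varepsilon\gamma)$.*

*Proof.* We first bound the number of tokens held outside the line after the operations at the end of a frame. If $n=1$, this number is zero, and we put $h=0$. Otherwise, the trays hold at most $21(k+1)H$ tokens. At most $L$ reserves are outstanding, each with at most $2b(k+1)$ tokens. So at most $h=23(k+1)H$ tokens are held.

Let $Q^+(t)$ be $Q(t)$ plus the number of blanks on the line at the end of slot $t$. Let $s\le t$ be the last slot that begins with an empty line; slot 1 is such a slot. Let $s_0$ be the largest multiple of $F$ below $s$, so that $s-s_0\le F$.

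Everything appended by the end of slot $s_0$ has left the line before slot $s$. One item leaves in each of the slots $s+1,\ldots,t$. At most $b_0(1+(t-s)/nF)\le b_0+\gamma(t-s)$ blanks are appended at the ends of slots $s,\ldots,t$. Therefore

$$Q^+(t)\le h+A(s_0,t]+b_0-(1-\gamma)(t-s)\le W_\gamma(t)+h+F+b_0.\tag{3}$$

If $n=1$, then $\kappa=1/\gamma$ and $F=O(\kappa b_0)$. If $n\ge2$, then $\kappa=k$, $F=kb_0$ and $h=O(kb_0L^{3/2})$, with $L\le2\log(2/k\gamma)$. In both cases $h+F+b_0=O(\Lambda\Phi)$.

A job's token, and all earlier tokens of its owner, have been appended by the end of its period. By (3), its delay is at most $nF+\sigma+h+F+b_0$. Since $L^{3/2}=O(n)$, this is $\sigma+O(b_0/\gamma)$. ∎

We now return to the Poisson model of [1], with unit jobs that wait for the next slot boundary. There, privacy is the minimum mean squared error (MMSE) in estimating a user's job count over a clock period of length $c$. For a user of rate $\lambda_i$, its maximum is $\lambda_ic$, which TDMA attains. At total load $\lambda$, FCFS has mean delay $\mathcal D_{\rm FCFS}=1+\lambda/(2(1-\lambda))$.

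**Theorem VI.2.** *Let $0<\alpha<1$ and $0<\lambda<1$. Run mix and serve with*

$$\varepsilon=\sqrt{\frac{\alpha}{12(1+c)}},\qquad\delta=\varepsilon^4,\qquad\gamma=\frac{(1-\lambda)^2}{4}.$$

*(i) Suppose that the users outside a coalition of size at most $k$ issue independent Poisson streams of rates $\lambda_i\le1$. Then the coalition's MMSE is at least $(1-\alpha)\lambda_ic$ for each such user and each clock period.*

*(ii) If all users issue independent Poisson streams of total rate $\lambda$, the mean delay is at most*

$$\mathcal D_{\rm FCFS}+O\!\left(\frac{k}{\lambda\varepsilon}\,\log\frac1\varepsilon\,\log^{3/2}\frac2{1-\lambda}\right).$$

*Proof.* See Appendix C. ∎

These results invite the following comparisons.

- The guarantee in [1] for accumulate and serve reaches the level $1-\alpha$ with a period of $c/\alpha$, and hence a mean wait of at least $c/2\alpha$. Here the dependence on $\alpha$ is $\alpha^{-1/2}\log(1/\alpha)$.
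- Proportional TDMA exceeds the FCFS delay by more than $(M-1)/(1-\lambda)$ [1]. Here the excess is independent of $M$ and polylogarithmic in $1/(1-\lambda)$.
- Since $W_0\le W_\gamma$, Theorem IV.1 rules out a finite overhead at slack zero. A slowly growing one is possible. Take $F=kb_0$, give the $j$th period $n=2^j$ frames, and recompute $L$, $b$ and $H$ in each period. The privacy proof concerns a single period and is unchanged. Only $O(\log(t+1))$ periods begin by time $t$, so the argument for (3) gives $Q(t)\le W_0(t)+O(k\Lambda\varepsilon^{-1}\log^{3/2}(t+1))$.

## VII. Concluding Remarks

For unit jobs and arbitrary arrival patterns, we have determined the backlog that differential privacy forces on a shared scheduler, up to a factor $O(\log(2\varepsilon/\delta))$ in the range of Theorem III.1. The cost depends on how many users may collude, and not on how many share the server. The constants are far from optimized, so the results should be read as scaling laws.

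The exact dependence on $\delta$, including the case $\delta=0$, remains open. We also do not treat nonpreemptive jobs of unequal sizes, or victims whose traffic reacts to the service they receive.

## Appendix A: Proof of Theorem IV.1

### A. Detecting a step in a nonnegative sequence

Write $\mathbf 1_{\ge s}$ for the sequence that equals 1 from position $s$ onward and 0 before it.

**Lemma A.1.** *Let $d\ge1$ be an integer, let $\tau\ge2u$, and let $s$ be uniform on $\{1,\ldots,3^d\}$. There is a function $\Psi(s,z)$ with the following properties, for all fixed $z,z'\in\mathbb R^{3^d}$.*

*(a) If the entries of $z-z'$ lie in an interval of length $a$, then $|\Psi(s,z)-\Psi(s,z')|\le2da$. In particular, adding a constant to $z$ does not change $\Psi$.*

*(b) $\mathbf E|\Psi(s,z)|\le\tau\sqrt d$.*

*(c) If $z\ge0$ has average $\bar z$, then*

$$\mathbf E\big|\Psi(s,z+u\mathbf 1_{\ge s})-ud/3\big|\le2\tau\sqrt d+18u\bar z/\tau.$$

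*Proof.* Form the ternary tree of intervals on $\{1,\ldots,3^d\}$. For an internal node $J$ with children $J_0,J_1,J_2$ from left to right, put

$$y_i=\min\Big\{\tau,\ \min_{J_i}z-\min_Jz\Big\}.$$

If $s\in J_i$, the node contributes $y_{i+1}-y_{i-1}$, with indices modulo 3. Let $\Psi(s,z)$ be the sum over the $d$ internal nodes that contain $s$.

Under the hypothesis of (a), each $y_i$ changes by at most $a$, which proves (a).

Given $s\in J$, the index $i$ is uniform, so the contribution of $J$ has mean zero. The contributions are thus martingale differences bounded by $\tau$, which proves (b).

For (c), call $J$ *rough* if $\max_i\min_{J_i}z-\min_Jz>\tau/2$. Along the path from the root to $s$, the minimum of $z$ over the current node never decreases, and its expected total increase is at most $\bar z$. At a rough node, its conditional expected increase exceeds $\tau/6$. So the path has at most $6\bar z/\tau$ rough nodes in expectation.

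At a node that is not rough, the cap at $\tau$ has no effect before or after the step is added, because $u\le\tau/2$. If $s$ is in the middle child, the step raises the contribution by exactly $u$. Otherwise the two children being compared lie on the same side of $s$, and the contribution is unchanged. At a rough node, the change differs from these values by at most $3u$.

The number of middle children on the path is binomial, with mean $d/3$ and standard deviation below $\sqrt d/2$. Together with (b), this bounds the expectation in (c) by $\tau\sqrt d+u\sqrt d/2+18u\bar z/\tau$. ∎

### B. The hard input

Let $\beta=\eta^2/72$. Let $d_0$ be the least integer with $d_0\ge4/\eta^2$ and $\beta d_0^{3/2}\ge1/\eta+1$.

**Lemma A.2.** *Let $m\ge1$ and $d\ge d_0$ be integers with $2m\le k+1$ and $\gamma m3^d\le\eta^2/2$. Then no $(k,\varepsilon,\delta)$-private policy has overhead $B_0=\beta mud^{3/2}$ at slack $\gamma$.*

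*Proof.* Suppose that one does. We use $m$ pairs of users and leave the others silent.

*Step 1: the arrivals.* A *block* has $\ell=mu/\eta$ slots. A *window* consists of $3^d$ blocks followed by a tail of $u$ slots. Its length $w$ satisfies $\gamma w\le2\gamma3^d\ell\le\eta u$.

In the first slot of block $r$, the first user of pair $i$ issues $x_{i,r}u$ jobs and the second issues $(1/\eta-x_{i,r})u$. The $x_{i,r}$ are independent and uniform on $\{0,\ldots,1/\eta-1\}$. Each window has $u$ further jobs, placed in one of two equally likely ways:

- In a *plain* window, the first user of pair 1 issues them in the first slot of the tail.
- In a *marked* window, the first user of a uniform pair $\pi$ issues them in the first slot of a uniform block $s$.

Concatenate $N=\lceil B_0/(\eta u)\rceil$ independent windows. For $t\le Nw$ we have $t\le A(0,t]\le t+\ell+u$, with $A(0,t]=t$ at the end of each window. Hence $W_\gamma(t)\le\ell+u+N\eta u\le3B_0$. For every realization of the arrivals, it follows that

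$$\mathbf E\,Q(t)\le4B_0\qquad(t\le Nw).\tag{4}$$

The total number of idle slots equals $Q(Nw)$. So some window contains at most $4B_0/N\le4\eta u$ idle slots in expectation. Fix that window. Conditional on either of its two types, the expectation is at most $8\eta u$.

*Step 2: three experiments.* Draw the arrivals before this window and the variables $x,\pi,s$ of the window. Call these the *data*, and call the first user of pair $\pi$ Alice. Each experiment runs until the end of the last block of the window.

- In experiment 0, the window is plain. The run does not depend on $\pi$ or $s$.
- In experiment 1, the window is marked.
- In experiment 2, the window is marked and Alice's partner issues $u$ fewer jobs in block $s$.

Write $P_0,P_1,P_2$ for their laws. Let $Z(r)$ be Alice's backlog at the end of block $r$. Let $Y(r)$ and $I(r)$ be the numbers of slots in blocks $1,\ldots,r$ that serve Alice and that are idle, respectively. Put

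$$X(r)=u\sum_{r'\le r}x_{\pi,r'}+u\mathbf 1_{\ge s}(r).$$

Apply Lemma A.1 with $\tau=\eta u\sqrt d\ge2u$, and define

$$T=\frac{\Psi(s,X-Y)}{ud},\qquad \tilde T=\frac{\Psi(s,X-Y-I)}{ud}.$$

Given the data, $T$ is a function of Alice's view. Likewise, $\tilde T$ is a function of the view of the other $2m-1\le k$ active users, because $Y+I$ counts the slots that they do not receive. We may therefore apply (2) for fixed data and then average.

By Lemma A.1(a) and Markov's inequality,

$$P_i\big(|T-\tilde T|>1/15\big)\le P_i\big(I(3^d)>u/30\big)\le240\eta\qquad(i=0,1).\tag{5}$$

*Step 3: privacy makes $T$ small in experiment 0.* In experiment 0, $s$ is independent of $Z$. Lemma A.1(b) gives $P_0(\Psi(s,Z)>ud/15)\le15\eta$.

Experiment 2 is experiment 0 with $x_{\pi,s}$ increased by one. This changes the law of the data by $\eta$ in total variation. Moreover, in experiment 2, $X-Y$ differs from $Z$ by a constant. Hence $P_2(T>1/15)\le16\eta$.

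Experiments 2 and 1 differ in $u$ jobs of the partner. Experiments 1 and 0 differ in $u$ jobs of Alice. Applying (2), (5), (2) and (5) in turn gives

$$P_1(T>\tfrac1{15})\le54\eta,\qquad P_1(\tilde T>\tfrac2{15})\le294\eta,$$

$$P_0(\tilde T>\tfrac2{15})\le888\eta,\qquad P_0(T>\tfrac15)\le1128\eta.$$

*Step 4: a small backlog makes $T$ large in experiment 0.* In experiment 0, $X-Y$ differs from $Z+u\mathbf 1_{\ge s}$ by a constant. Since $\pi$ is uniform and independent of the run, (4) gives $\mathbf E\bar Z\le4B_0/m$. By Lemma A.1(c),

$$\mathbf E_0|T-1/3|\le2\eta+72\beta/\eta=3\eta.$$

Thus $P_0(T\le1/5)\le23\eta$. Together with Step 3, this gives $1\le1151\eta$, a contradiction. ∎

### C. Completion of the proof

Let $\gamma_0=\eta^23^{-d_0}/2$, and let the policy have overhead $B$.

Suppose first that $\gamma\le\gamma_0$. Take $m=\min\{\lfloor(k+1)/2\rfloor,\lfloor\gamma_0/\gamma\rfloor\}$, so that $\gamma_0\kappa/2\le m\le\kappa$. Let $d$ be the largest integer with $\gamma m3^d\le\eta^2/2$. Then $d\ge d_0$ and $d\ge\log_3(\eta^2/6\kappa\gamma)$, so $d=\Omega(\log(2/\kappa\gamma))$. Lemma A.2 gives $B=\Omega(\Phi)$.

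If $\gamma_0<\gamma\le1/4$, then $\Phi=O(1/\varepsilon)$, and it suffices to prove $B\ge u/60$. When one user issues $3u$ jobs in slot 1 and nothing else arrives, $W_\gamma(4u)=0$. So that user has at least $u$ jobs left at time $4u$ with probability at most $B/u$.

When two users both do this, at least $2u$ jobs remain at time $4u$. One of the two users therefore has at least $u$ jobs left with probability at least $1/2$. This event belongs to that user's view. Three applications of (2) give $1/2\le27B/u+78\eta$, and hence $B\ge u/60$. ∎

## Appendix B: Proof of Theorem V.2

For nonnegative numbers, write $y\approx_jy'$ if $y\le e^{j\varepsilon_0}y'+j\delta_0$ and the same holds with $y$ and $y'$ exchanged. This relation is preserved by averaging.

### A. Shifting the noise

**Lemma B.1.** *Let $\xi$ be a finite vector of independent coordinates with densities $f_{a_i}$, and let $\mathcal S=\prod_i(0,a_i)$. Let $v$ satisfy $\sum_i(v_i/a_i)^2\le4/b_0^2$. Suppose that $K,K':\mathcal S\to[0,1]$ satisfy $K(x)\approx_jK'(x+v)$ whenever $x,x+v\in\mathcal S$. Then $\mathbf EK(\xi)\approx_{j+1}\mathbf EK'(\xi)$.*

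*Proof.* Put $q=2p$. For a coordinate $x=a(1+y)/2$, the variable $y$ has density proportional to $(1-y^2)^q$, and

$$\frac{f_a'(x)}{f_a(x)}=-\frac{4q}{a}\cdot\frac{y}{1-y^2}.$$

For $2r\le p$, the beta integral gives

$$\mathbf E\Big(\frac y{1-y^2}\Big)^{2r}=\frac{(2r-1)!!}{2^r}\cdot\frac{\prod_{i=0}^{r-1}(q+\frac12-i)}{\prod_{i=0}^{2r-1}(q-i)}\le(2r-1)!!\,\Big(\frac4q\Big)^r.$$

So the even moments of $f_a'/f_a$ up to order $p$ are at most those of a centered Gaussian of variance $128p/a^2$. Its odd moments up to that order vanish.

Let $f$ be the joint density of $\xi$, and let $S=v\cdot\nabla f(\xi)/f(\xi)$. Expanding $S^p$ and comparing term by term with the Gaussian case gives

$$\mathbf ES^p\le(p-1)!!\,(512p/b_0^2)^{p/2}\le(24p/b_0)^p\le(\varepsilon_0/2)^p.$$

Hence $\mathbf E(|S|-\varepsilon_0)_+\le\varepsilon_02^{-p}\le\delta_0/2$.

Extended by zero, $f$ is continuously differentiable. Integrate the derivative of $e^{-\varepsilon_0\theta}f(x\pm\theta v)$ over $\theta\in[0,1]$, take positive parts, and integrate over $x$. This yields

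$$\int\big(f(x\pm v)-e^{\varepsilon_0}f(x)\big)_+dx\le e^{\varepsilon_0}\,\mathbf E(|S|-\varepsilon_0)_+\le\delta_0.$$

Therefore

$$\mathbf EK'(\xi)\le\delta_0+\int\min\{f(x+v),e^{\varepsilon_0}f(x)\}\,K'(x+v)\,dx.$$

The minimum vanishes unless both $x$ and $x+v$ lie in $\mathcal S$, and its integral is at most 1. By the hypothesis, the right side is at most $e^{(j+1)\varepsilon_0}\mathbf EK(\xi)+(j+1)\delta_0$. The reverse inequality follows in the same way with $-v$. ∎

Every shift used below has at most $2L$ entries $\pm1$ at scale $b$, at most one at scale $b_0$, and no other nonzero entries. It therefore satisfies the condition on $v$.

### B. Absorbing an extra token

Fix the coalition $C$ and its random choices. Consider two systems, the second of which has one extra job of Alice, who is not in $C$.

The *transcript* records everything appended to the line, and when, with each blank and each token of a user outside $C$ replaced by the symbol $*$. The view of $C$ and its arrivals are causal functions of the transcript. Fix an event $E$ of the transcript. It suffices to show that its probabilities in the two systems are related by $\approx_{11}$.

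Names outside $C$ no longer affect the transcript once a token is on the line, in a reserve, or in a mix whose donors have been chosen. When comparing states, we regard such tokens as $*$.

There are $k+1$ disjoint donors at each mix, so one of them contains no member of $C$. Call the first such donor the *clean donor*, and write $\xi_j^*$ for its variable in step 2(b) of mix $j$. The donors' variables are identically distributed and are drawn after the donors are chosen. We may therefore draw $\xi_1^*,\ldots,\xi_n^*$ and $\zeta$ in advance, independently of all other draws.

In the next two lemmas, the systems have the same transcript so far, and the same future arrivals from users outside $C$.

**Lemma B.2.** *Suppose that the states agree, except that the second system has one extra $*$. It is due to join batch $j$, or the closing batch if mix $j$ does not take place. Suppose also that $\zeta$ and the $\xi_i^*$ with $i\ge j$ are still unused. Then the conditional probabilities of $E$ are related by $\approx_1$.*

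*Proof.* In the second system, add 1 to $\xi_i^*$ for every $i\in\mathrm{ch}(j)$, and subtract 1 from $\zeta$. Assume that both the original and the shifted values lie in the support. Couple all other choices.

At mix $j$, the clean donor puts one more $*$ into reserve $j$. This cancels the extra $*$ in batch $j$. The additional reserved token returns in batch $j^+$, where it is cancelled in the same way, and so on along the chain. When the next mix of the chain does not take place, the surplus $*$ joins the closing batch, which has one blank fewer.

By induction, corresponding batches are equal as multisets, and their random orders can be coupled to agree. The coalition's arrivals, the trays, the mix times and the donors then agree as well. After the closing batch the states are identical. So the transcripts coincide, and Lemma B.1 turns this equality into $\approx_1$. ∎

**Lemma B.3.** *Suppose that both systems are about to perform mix $j$, and that their states agree except for one extra token in Alice's tray in the second. Then the conditional probabilities of $E$ are related by $\approx_{10}$.*

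*Proof.* *Step 1: fixed donors.* Suppose that the groups and donors are the same in both systems, and let $g$ be Alice's group. We show that the probabilities are related by $\approx_4$.

If $g$ is not a donor, or is the clean donor, the extra token only adds one $*$ to batch $j$. Lemma B.2 applies.

Otherwise, couple the selections of all donors other than $g$ and the clean donor. Let $g$ have $N$ tokens in the first system, and let $\xi$ be its variable in step 2(b). Given $\xi=x$, the second system reserves the extra token with probability

$$\theta(x)=\frac{b+\lfloor x\rfloor}{N+1}.$$

Let $K(x)$ be the probability of $E$ in the first system given $\xi=x$. Let $K_1'(x)$ and $K_0'(x)$ be its probabilities in the second system, given also that the extra token is or is not reserved.

If it is not reserved, the selection from the $N$ common tokens has the same law in both systems, and the extra token joins batch $j$. Lemma B.2 gives $K(x)\approx_1K_0'(x)$. Hence

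$$\mathbf E[(1-\theta)K]\approx_1\mathbf E[(1-\theta)K_0'].$$

If it is reserved and $\xi=x+1$, the selection from the common tokens has the law that it has in the first system with $\xi=x$. The extra token is then due to join batch $j^+$. Lemma B.2 gives $K(x)\approx_1K_1'(x+1)$. Also,

$$\theta(x)\le\theta(x+1)\le(1+1/b)\,\theta(x)\le e^{\varepsilon_0}\theta(x),$$

so $\theta(x)K(x)\approx_2\theta(x+1)K_1'(x+1)$. By Lemma B.1,

$$\mathbf E[\theta K]\approx_3\mathbf E[\theta K_1'].$$

Adding the two relations between expectations proves $\approx_4$.

*Step 2: the choice of donors.* Consider a single trial of step 2(a). Let $\sigma,\sigma'$ be its success probabilities in the two systems. Let $y,y'$ be the probabilities that it succeeds and that $E$ then occurs. Since trials are repeated independently until one succeeds, the probabilities of $E$ are $y/\sigma$ and $y'/\sigma'$.

Fix the assignment to groups, and add 1 to $\chi_g$ in the second system. The ripe groups are then the same in both. Lemma B.1 and Step 1 give $\sigma\approx_1\sigma'$ and $y\approx_5y'$. By Lemma V.1, $\sigma,\sigma'\ge1/2$, so $\sigma/\sigma'\le e^{\varepsilon_0}+2\delta_0\le e^{3\varepsilon_0}$. Thus

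$$\frac{y'}{\sigma'}\le e^{8\varepsilon_0}\frac y\sigma+10\delta_0.$$

The same holds with the systems exchanged. ∎

### C. Completion of the proof

Let the extra job arrive in frame $s$ of some period. Couple the systems identically until the start of that frame, and condition on this history. The coordinates $z_j$ with $j\ge s$ of the current masks have not been used, so they retain their original law.

In the second system, add 1 to the coordinates in $\mathrm{ch}(s)$ of Alice's mask and of $U_0$. Assume that both the original and the shifted values lie in the support, and couple all other choices.

From frame $s$ until the round ends, Alice's tray has one more token and one more unit of capacity. Its overflow is therefore the same as in the first system. The total content of the trays and the threshold for a mix are both larger by one. So the transcripts agree, and the round ends in the same frame in both systems. The masks are then discarded.

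If the round ends with the closing batch, Lemma B.2 applies. If it ends with a mix, Lemma B.3 applies. Given the original and the shifted mask coordinates, the probabilities of $E$ are thus related by $\approx_{10}$. Lemma B.1 removes this conditioning and gives $\approx_{11}$. Averaging over the history and the coalition's random choices completes the proof, since $11\varepsilon_0=\varepsilon$ and $11\delta_0=\delta$. ∎

## Appendix C: Proof of Theorem VI.2

### A. Estimation error

Let $X$ be the victim's job count in a clock period. It is Poisson with mean $\nu=\lambda_ic\le c$, and we may assume $\nu>0$. Let $\mathcal V$ be the coalition's view. Let $\mathcal V^+$ be its view when the victim has one additional job at a uniform time in that clock period. The Mecke formula for Poisson processes [18, Thm. 4.1] gives

$$\mathbf E[X\varphi(\mathcal V)]=\nu\,\mathbf E\varphi(\mathcal V^+)$$

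for bounded measurable $\varphi$. So $\rho=\mathbf E[X\mid\mathcal V]/\nu$ is the density of the law of $\mathcal V^+$ with respect to that of $\mathcal V$.

Averaging Theorem V.2 over the arrivals gives $\mathbf E(\rho-e^\varepsilon)_+\le\delta$ and $\mathbf E(e^{-\varepsilon}-\rho)_+\le\delta$. Let $\Delta$ be the distance from $\rho$ to $[e^{-\varepsilon},e^\varepsilon]$. Then $\mathbf E\Delta\le2\varepsilon^4$ and $\Delta\le\max\{1,\rho\}$. By Jensen's inequality,

$$\mathbf E\Delta^3\le1+\mathbf EX^3/\nu^3\le2(1+1/\nu)^2.$$

The Cauchy–Schwarz inequality now gives $\mathbf E\Delta^2\le2\varepsilon^2(1+1/\nu)$. Since $|\rho-1|\le2\varepsilon+\Delta$, we have $\mathbf E(\rho-1)^2\le\varepsilon^2(12+4/\nu)$. The MMSE is therefore

$$\nu-\nu^2\,\mathbf E(\rho-1)^2\ge\nu\big(1-\varepsilon^2(12\nu+4)\big)\ge(1-\alpha)\nu.$$

### B. Mean delay

The process $W_\gamma$ is a reflected random walk whose increments have mean $-(1-\lambda-\gamma)$ and variance $\lambda$. Kingman's bound [19] states that the stationary mean of such a walk is at most the variance divided by twice the absolute drift.

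A job waits half a slot on average for a slot boundary, and it spends one slot in service. By Theorem VI.1 and Little's law, the mean delay is at most

$$\frac32+\frac1{2(1-\lambda-\gamma)}+\frac{c_2\Lambda\Phi}{\lambda}\le\mathcal D_{\rm FCFS}+\frac76+\frac{c_2\Lambda\Phi}{\lambda},$$

where we used $\gamma=(1-\lambda)^2/4$. Finally, $\Lambda=O(\log(1/\varepsilon))$ and $\Phi=O\big(k\varepsilon^{-1}\log^{3/2}\frac2{1-\lambda}\big)$. ∎
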